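# Solving TCSP-like spatial constraint networks in single-exponential time, up to any fixed tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Spatial Constraint Satisfaction Problem (SCSP), in Isli's sense, requires the directions between $n$ points of the plane to lie in unions of angular sectors. We give a deterministic algorithm that either proves an SCSP inconsistent or places its points so that no constraint is missed by an angle of more than $\varepsilon$. Up to a polynomial factor, it takes time $(C/\varepsilon)^{2n}$ for an absolute constant $C$. Nothing is assumed about the constraint graph or about the distances in a solution.

The method extends to every fixed dimension $d$, with base $O(\varepsilon^{-d}\log(1/\varepsilon))$. It handles weighted constraints that have a polynomial-time approximate test and concern the directions of the sides of a triangle, the directions in which one point sees the others, or the displacement between two points. Displacements get a relative tolerance and need a bound on the range of distances, whose logarithm enters the time polynomially. This covers the standard relative orientation calculi and gives a single-exponential approximation scheme for minimum-distortion embedding into $\mathbb R^d$. Under the Exponential Time Hypothesis, the base must grow polynomially with $1/\varepsilon$, and constraints on the directions of two disjoint pairs cannot be added. The algorithm does not decide exact consistency.

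**Keywords:** Constraint Satisfaction, Spatial Reasoning, Qualitative Reasoning, Quantitative Reasoning, Exponential-Time Algorithms

## 1 Introduction

> *At any one scale, a few bits per point are all that a search needs to remember.*

A qualitative language gives up fine distinctions, and its user expects cheaper reasoning in return. Isli [12] built on this expectation when he defined SCSPs, a planar analogue of the Temporal Constraint Satisfaction Problems (TCSPs) of Dechter, Meiri and Pearl [5] that contains Frank's cardinal direction calculi [9]. His solver chooses a sector for each constraint, prunes by path consistency, and solves a linear program at each leaf. He asked how such a system could stay at the qualitative level as far as possible.

Having finitely many relations does not by itself make the search short. Renz and Mitra [18] showed that finite direction calculi can emulate a coordinate system. With $H$ boundary angles, the placements of $n$ points fall into $(Hn)^{O(n)}$ classes. However coarse the sectors are, there remain the $n!$ orders of points on a line. For the projection-based calculus, Eriksson and Lagerkvist [7] obtained time $(cn/\log n)^{2n/3}$, up to a polynomial factor. Single-exponential time, $2^{O(n)}$, is a stated goal of this line of work and has been reached for some fragments of other calculi [13]. For exact TCSPs it would refute the Exponential Time Hypothesis (ETH) [4]. Exact reasoning about relative orientation is even complete for the existential theory of the reals [14].

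We consider a different way of giving up distinctions. The constraints may be as fine as one likes, but the answer may miss their boundaries by a tolerance $\varepsilon$. We show that every fixed tolerance brings SCSPs into single-exponential time. The cost is that of exhaustive search with each point confined to a grid of $O(1/\varepsilon)$ cells per side, although a solution may involve exponentially different distances. The same algorithm treats relative orientation, and binary metric constraints with a given range of distances, in any fixed dimension (Theorem 1). Reductions from finite-domain problems show that, under ETH, its restrictions on the form of constraints cannot be dropped (Theorem 2).

The closest earlier results are one-dimensional. Ordering constraints on at most three variables are solved in single-exponential time by dynamic programming over subsets [2, 6]. That method depends on the fact that a cut of the line determines the direction of every pair it separates, which is false in the plane. We know of no earlier single-exponential bound for general SCSPs with a tolerance.

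Our proof borrows shifted quadtrees from Arora [1], well-separated pairs from Callahan and Kosaraju [3], and cells that shrink near a boundary from Whitney [22]. Its main point is that one shift keeps the total description length of the points linear in $n$ at all scales simultaneously, and that these descriptions suffice for assembling partial solutions.

## 2 Constraint satisfaction problems with a tolerance

Fix a dimension $d\ge1$ and a set $V$ of $n$ variables. A *placement* assigns a point $x_v\in\mathbb R^d$ to each $v\in V$. Points may coincide. The *difference* of a pair $(a,b)$ of distinct variables is $x_b-x_a$.

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. The angle $\angle(z,z')$ is taken to be $0$ if both vectors vanish and $\infty$ if exactly one does. It satisfies the triangle inequality. We write $z\approx_\eta z'$ if $\|z-z'\|\le\eta\min(\|z\|,\|z'\|)$. For $\eta<1$,

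$$z\approx_\eta z'\approx_\theta z''\ \Rightarrow\ z\approx_{\eta+\theta+\eta\theta}z'',\qquad z\approx_\eta z'\ \Rightarrow\ \angle(z,z')\le\arcsin\eta\le2\eta. \tag{1}$$

### 2.1 Admissible networks

**Definition 1 (constraints).**

1. A *metric constraint* consists of a pair and a set $R\subseteq\mathbb R^d$. A difference $z$ *$\varepsilon$-satisfies* it if $z\approx_\varepsilon z'$ for some $z'\in R$.
2. A *directional constraint* consists of $m$ pairs and a set $R\subseteq(\mathbb R^d)^m$ closed under multiplying any component by a positive number. Differences $z_1,\dots,z_m$ *$\varepsilon$-satisfy* it if some $(z'_1,\dots,z'_m)\in R$ has $\angle(z_i,z'_i)\le\varepsilon$ for all $i$.

Ordinary satisfaction is the case $\varepsilon=0$. The tolerance never confuses equal points with distinct ones.

A *network* is a finite list of constraints with nonnegative integer weights. An *$\varepsilon$-solution* is a placement that $\varepsilon$-satisfies them all. An SCSP is a planar network of directional constraints, each on one pair, in which each $R$ is a finite union of sectors, with or without the origin.

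**Definition 2 (admissibility).** A network is *admissible* if, within each directional constraint, every two pairs share a variable.

The pairs of such a constraint either all contain one variable or are the sides of a *triangle*. In the first case we fix such a variable as the *centre* and call the constraint a *star*. A star may involve all $n$ variables.

The *anchors* of a metric constraint are its two variables, and those of a triangle are its three variables. The only anchor of a star is its centre.

### 2.2 Tests, running times

The input includes a rational $\varepsilon\in(0,1/2]$. We access each constraint through a *test*. This is a deterministic polynomial-time procedure that takes rational vectors, accepts if they $(\varepsilon/4)$-satisfy the constraint, and rejects if they do not $(\varepsilon/2)$-satisfy it. In between, either answer is allowed.

If there are metric constraints, the input also includes an integer $L\ge0$. We then let $\mathrm{OPT}$ be the least total weight of violated constraints over placements whose nonzero distances lie in $[2^{-L},2^L]$. If there are no metric constraints, $\mathrm{OPT}$ is the minimum over all placements.

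The notation $O^*$ hides factors polynomial in the input length, $n$, $\log(1/\varepsilon)$ and $L$.

## 3 A single-exponential search for admissible networks

Fix $M=2^p$, where the integer $p\ge1$ will be chosen in Section 3.6. A *letter* is an element of $\{0,1\}^d$. A word of $j$ letters denotes a point of $\{0,\dots,2^j-1\}^d$, written in binary with the most significant digits first. A prefix thus names a dyadic cube, and the remaining suffix locates the point within that cube.

### 3.1 The estimate of a difference

We subtract two points digit by digit and stop when enough significant digits are known.

A *state* is a vector $u\in\mathbb Z^d$ with $|u|\le2M+1$. It is *final* if $|u|>M$. For letters $\sigma,\tau$, put

$$\mathrm{step}(u,\sigma,\tau)=\begin{cases}u&\text{if $u$ is final},\\ 2u+\tau-\sigma&\text{otherwise.}\end{cases}$$

This is again a state. Since $|2u+\tau-\sigma|\ge2|u|-1$, a nonzero state never becomes zero.

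Let $w,w'$ be words of equal length. The *run from $u$ on $(w,w')$* applies these steps from left to right, taking $\sigma$ from $w$ and $\tau$ from $w'$. It halts as soon as the state is final or the words are exhausted. Its *outcome* is the last state together with the number of unread positions.

Let $(u,k)$ be the outcome of the run from $0$ on points $(x,y)$. Then
$$u=\lfloor y/2^k\rfloor-\lfloor x/2^k\rfloor,$$
and exchanging the points negates $u$ and preserves $k$. We call $2^ku$ the *estimate* of $y-x$.

If $k=0$, the estimate is exact. Otherwise $u$ is final, and the error is less than $2^k$ in each coordinate. Both $2^ku$ and $y-x$ then have norm at least $2^kM$. We have shown:

**Lemma 1.** *The estimate satisfies $2^ku\approx_{\sqrt d/M}y-x$.*

### 3.2 The view of a point

Once two points lie in different cubes, few further digits are needed unless both are close to the boundaries of their cubes.

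The *depth* $t(w)$ of a word is the largest $t$ such that, in some coordinate, its first $t$ digits are equal. The empty word has depth $0$. For a state with $|u|\ge2$, let $r(u)$ be the least $r\ge0$ with $2^r(|u|-1)\ge M$. Then $r(u)\le p$, and $r(u)=0$ exactly when $u$ is final.

For a word $w$ of length $j$, define $\mathrm{view}(u,w)$ to be its prefix of length

$$\min(j,\ t(w)+p+1)\quad\text{if }|u|\le1,\qquad\qquad \min(j,\ r(u))\quad\text{if }|u|\ge2.$$

Suppose another word of length $j$ begins with this prefix. Then it has the same view. This is immediate if $|u|\ge2$ or the prefix is all of $w$. Otherwise the prefix contains the first $t(w)+1$ letters. Every coordinate changes its digit within these letters, so the two depths agree.

Now consider a run from $u\ne0$ on $(w,w')$. Choose a coordinate $i$ with $|u_i|=|u|$. We may assume $u_i>0$, since complementing all digits and negating all states preserves runs and depths. Each step performed changes $g=u_i-1\ge0$ into
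$$2g+\tau_i+(1-\sigma_i),$$
and the state is final once $g\ge M$. In particular $g$ at least doubles, so if $|u|\ge2$ the run reads at most $r(u)$ positions.

Moreover, $g\ge1$ after any step with $\sigma_i=0$ or $\tau_i=1$, and at most $p$ steps can follow. If $t(w)<j$, the first $t(w)+1$ letters of $w$ include one with $\sigma_i=0$. Likewise, if $t(w')<j$, the first $t(w')+1$ letters of $w'$ include one with $\tau_i=1$. In all cases, the run reads at most $\min(t(w),t(w'))+p+1$ positions.

It therefore reads only letters of $\mathrm{view}(0,w)$ and $\mathrm{view}(u,w')$. We record both facts.

**Lemma 2.** *Consider words of a given length.*

*(a) A word that begins with $\mathrm{view}(u,w)$ has the same view as $w$ with respect to $u$.*

*(b) For $u\ne0$, the outcome of the run from $u$ on $(w,w')$ is determined by $u$, $\mathrm{view}(0,w)$ and $\mathrm{view}(u,w')$.*

### 3.3 Balancing a placement at all scales

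An individual view may be long, but only the total length matters. Call a family of $n$ words of length $j$ *balanced* if, for every $i<j$, the depths of their suffixes of length $i$ sum to at most $2dn$. We show that a translation achieves this.

Consider one coordinate, with values $z_v\in\{0,\dots,2^{h-1}-1\}$. We choose the $h-1$ binary digits of a shift $\lambda$, starting with the least significant.

When $i$ digits have been chosen, the last $i$ digits of every $z_v+\lambda$ are fixed. Let $t_{v,i}$ be the length of the initial block of equal digits in this suffix, and put $S_i=\sum_vt_{v,i}$. Then $S_0=0$ and $S_1=n$.

For $i\ge1$, the two choices for the next digit of $\lambda$ give opposite next digits of $z_v+\lambda$, for every $v$. Hence $t_{v,i+1}$ equals $t_{v,i}+1$ under one choice and $1$ under the other. The two possible values of $S_{i+1}$ therefore sum to $S_i+2n$. Choosing the smaller one maintains $S_i\le2n$.

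Do this in each coordinate. The depth of a word is at most the sum of its $d$ initial block lengths, and the shifted values are less than $2^h$. This proves:

**Lemma 3.** *Every placement in $\{0,\dots,2^{h-1}-1\}^d$ has an integer translate in $\{0,\dots,2^h-1\}^d$ whose words of length $h$ are balanced.*

### 3.4 The decomposition of a scene

In this subsection and the next, each constraint has a *price*. This is a nonnegative integer computable in polynomial time from one outcome for each of its pairs. The price of a directional constraint depends only on the states in these outcomes. The *cost of a placement* by words of length $h$ is the sum of all prices, using the runs from $0$.

The following notion describes a placement as seen from one dyadic cube.

**Definition 3 (scene).** A *scene* $Z$ of level $j$ assigns to each variable $v$ a state $u_v$ and a word $w_v$ of length $j$. A variable is *inner* if $u_v=0$. The scene is *balanced* if its words are. Its *key* is the family $(u_v,\mathrm{view}(u_v,w_v))_{v\in V}$.

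For inner $a$, the *reading* of a pair $(a,c)$ is the outcome of the run from $u_c$ on $(w_a,w_c)$. The reading of $(c,a)$ is obtained by negating the state. The two rules agree when both variables are inner.

A constraint is *charged* to $Z$ if more than half of its anchors are inner. Each of its pairs then has an inner endpoint, so the readings give it a price. Let $\mathrm{cost}(Z)$ be the sum of these prices. A scene in which all variables are inner is a placement, with the cost defined above.

By Lemma 2(b), readings depend on the words of non-inner variables only through their views. Hence the key and the inner words determine the cost.

**Children.** Let $j\ge1$, and write $w_v=\tau_vw'_v$ with first letter $\tau_v$ and *tail* $w'_v$. For each letter $\sigma$, the *child* $Z^\sigma$ is the scene
$$v\longmapsto\big(\mathrm{step}(u_v,\sigma,\tau_v),\ w'_v\big)$$
of level $j-1$. Its inner variables are the inner variables of $Z$ with $\tau_v=\sigma$. Children of balanced scenes are balanced.

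If $a$ is inner in $Z^\sigma$, the reading of $(a,c)$ has the same state in $Z$ as in $Z^\sigma$. If in addition $c$ is inner in $Z$, the numbers of unread positions also agree. Consequently, a constraint charged to a child is charged to $Z$ at the same price. It is charged to no other child, because the children's inner sets are disjoint. Thus

$$\mathrm{cost}(Z)=\mathrm{loc}(Z)+\sum_\sigma\mathrm{cost}(Z^\sigma), \tag{2}$$

where $\mathrm{loc}(Z)$ is the total price of the constraints charged to $Z$ but to no child.

The children's inner sets determine which constraints these are. None is a star. Each is a metric constraint or a triangle, and no two of its variables are inner in the same child. Each of its pairs can therefore be ordered as $(a,c)$, where $a$ is inner in some $Z^\sigma$ and $c$ is not inner in $Z^\sigma$.

By Lemma 2(b), the key of $Z^\sigma$ determines the reading of $(a,c)$ in $Z^\sigma$. This gives the state of the reading in $Z$. For a metric constraint, $c$ is inner in $Z$, so it gives the whole reading. Hence the children's keys determine $\mathrm{loc}(Z)$.

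**Extended keys.** The *extended key* of $Z$ lists, for each $v$, the state $u_v$ and the word
$$\tau_v\,\mathrm{view}(0,w'_v)\quad\text{if }|u_v|\le1,\qquad\qquad\mathrm{view}(u_v,w_v)\quad\text{if }|u_v|\ge2.$$

It determines the key of $Z$. Indeed, $t(w_v)\le t(w'_v)+1$, so the listed word begins with $\mathrm{view}(u_v,w_v)$, and Lemma 2(a) applies.

It also determines the key of each child. Write $u'=\mathrm{step}(u_v,\sigma,\tau_v)$.

- If $|u_v|\le1$, then $\tau_v$ is listed, so $u'$ is known. The word $\mathrm{view}(u',w'_v)$ is either $\mathrm{view}(0,w'_v)$ or, since $r(u')\le p$, a prefix of it of known length.
- If $2\le|u_v|\le M$, then $r(u_v)\ge1$, so $\tau_v$ is again listed. We have $|u'|-1\ge2(|u_v|-1)$, whence $r(u')\le r(u_v)-1$. All letters of the child's view are therefore listed.
- If $u_v$ is final, then $u'=u_v$ and the child's view is empty.

We have established the following.

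**Lemma 4.** *Consider scenes of a given level $j$.*

*(a) Scenes with the same key and the same inner words have the same cost.*

*(b) If $j\ge1$, scenes with the same extended key have the same key, the same keys of corresponding children, and the same value of $\mathrm{loc}$.*

### 3.5 Qualitative behaviour of the search

We first list a small family $F_j$ of scenes that contains every extended key of a balanced scene of level $j\ge1$.

Choose integers $t_v\ge0$ with $\sum_vt_v\le2dn$, and choose a state $u_v$ for each variable. Let the first $t_v+p+2$ letters of $w_v$ be arbitrary if $|u_v|\le1$, and the first $r(u_v)$ letters otherwise. If this number exceeds $j$, all $j$ letters are arbitrary. Set the remaining letters to zero. Let $F_j$ consist of all scenes obtained in this way.

Given a balanced scene, take $t_v=t(w'_v)$ and replace the letters beyond these limits by zero. The result lies in $F_j$, and by Lemma 2(a) it has the same extended key.

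There are at most $2^{(2d+1)n}$ choices of $(t_v)$. For one variable, the choices with $|u_v|\le1$ number at most
$$3^d\,2^{d(t_v+p+2)}=(12M)^d\,2^{dt_v}.$$
A state with $r(u)=r$ has $|u|\le2M/2^r+1\le3M/2^r$. There are thus at most $(7M/2^r)^d$ such states, each with at most $2^{dr}$ words. Summing over $0\le r\le p$ gives at most $(p+1)(7M)^d$ further choices. The enumeration of $F_j$ therefore has length at most

$$\big(c_d\,(p+2)\,M^d\big)^n,\qquad c_d=12^d\,2^{2d^2+2d+1}. \tag{3}$$

This bound is independent of $j$. It also bounds the number of scenes of level $0$.

**The algorithm.** We build tables $T_0,\dots,T_h$, each holding at most one scene per key.

1. Put every scene of level $0$ into $T_0$.
2. For $j=1,\dots,h$ and each $Z\in F_j$, look up the key of every child $Z^\sigma$ in $T_{j-1}$. If one is missing, discard $Z$. Otherwise call the entries $E_\sigma$, and form $Z_*$ from $Z$ by replacing the tail of each inner variable $v$ with its word in $E_{\tau_v}$. Store $Z_*$ in $T_j$ under its key, unless a scene of no greater cost is already there.
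3. Return a cheapest entry of $T_h$ in which all variables are inner.

We claim that, for every balanced scene $Y$ of level $j$, the table $T_j$ has an entry with the key of $Y$ and cost at most $\mathrm{cost}(Y)$. This is clear for $j=0$.

For $j\ge1$, choose $Z\in F_j$ with the extended key of $Y$. By Lemma 4(b) and induction, all the entries $E_\sigma$ exist, and $\mathrm{cost}(E_\sigma)\le\mathrm{cost}(Y^\sigma)$.

Each replacement tail has the same view as the tail it replaces. So $Z_*$ also has the extended key of $Y$, and hence the same key and the same value of $\mathrm{loc}$. Its child $Z_*^\sigma$ has the key and the inner words of $E_\sigma$. Lemma 4(a) and (2) now give

$$\mathrm{cost}(Z_*)=\mathrm{loc}(Y)+\sum_\sigma\mathrm{cost}(E_\sigma)\le\mathrm{cost}(Y),$$

which proves the claim. With the tables stored as search trees, each enumerated scene takes polynomial time.

**Binary networks.** If every constraint concerns a single pair, the factor $p+2$ in (3) can be removed. Take both variables of each constraint as its anchors, so that costs depend only on inner words. Use only the state $0$ and one fixed final state, which replaces every nonzero state when a child is formed.

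The key and the children's keys are still determined by the extended key. A pair $(a,c)$ contributing to $\mathrm{loc}$ is inner and has $\tau_a\ne\tau_c$. Its reading is the outcome of the run from $\tau_c-\tau_a$ on the two tails, which the extended key determines by Lemma 2(b). So (2), Lemma 4 and the induction remain valid. Each variable now has at most $1+(4M)^d2^{dt_v}$ choices.

**Lemma 5.** *A placement by words of length $h$ that costs no more than any balanced such placement can be computed in time $(c_d(p+2)M^d)^n$, times a polynomial in the input length, $n$, $p$ and $h$. If every constraint concerns one pair, the factor $p+2$ can be omitted.*

### 3.6 Translating a network into prices

Put $\eta=\varepsilon/32$, and let $M=2^p$ be the least power of two with $M\ge d/\eta$. Let $x$ be a placement attaining $\mathrm{OPT}$.

**Bounding the distances.** If there are no metric constraints, we must first supply a value of $L$. We use a translation into linear inequalities, as in [12], but only in the analysis.

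For each nonzero difference $z$ of $x$, choose a coordinate $i$ and a sign $\kappa$ with $\kappa z_i=|z|$, and put $m_l=\lfloor Mz_l/|z|\rfloor$. On the corresponding difference $z'$ of an unknown placement, impose

$$\kappa z'_i\ge1,\qquad m_l\,\kappa z'_i\le Mz'_l\le(m_l+1)\,\kappa z'_i\quad(l=1,\dots,d).$$

For each zero difference, impose $z'=0$. A large multiple of $x$ satisfies this system. A feasible rational system of linear inequalities has a solution whose bit length is polynomial in that of the system [19, Chapter 10]. So this system has a solution with nonzero distances in $[1,2^L]$, where $L$ is a fixed polynomial in $n$ and $p$.

In that solution, $z'/(\kappa z'_i)$ and $z/|z|$ have norm at least $1$ and differ by at most $1/M$ in each coordinate. By (1), their angle is at most $2\eta$. We replace $x$ by this solution. If there are metric constraints, we leave $x$ unchanged.

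**Rounding.** Put $s=2^{L+p+1}$ and $h=2L+p+3$. Round the coordinates of $sx$ down. Zero differences remain zero. A nonzero difference has length at least $2M$ and moves by less than $\sqrt d\le\eta M$, so its old and new values are related by $\approx_\eta$.

After translation, the rounded points lie in $\{0,\dots,2^{h-1}-1\}^d$. Let $X$ be the balanced translate given by Lemma 3.

**Prices.** Apply the test of a metric constraint to $2^ku/s$, where $(u,k)$ is the outcome for its pair. Apply the test of a directional constraint to the states of its outcomes. The price is zero if the test accepts, and the weight of the constraint otherwise.

By Lemma 1 and (1), each estimate in $X$, divided by $s$, is related by $\approx_{3\eta}$ to the corresponding difference of $x$. Its angle with the difference in the original optimal placement is at most $6\eta+2\eta=\varepsilon/4$. Every constraint satisfied by that placement therefore has price zero in $X$. So $\mathrm{cost}(X)\le\mathrm{OPT}$.

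Lemma 5 computes a placement $Y$ of cost $W\le\mathrm{OPT}$, without knowing $x$ or $X$. Put $y=Y/s$. If a constraint has price zero in $Y$, the vectors given to its test $(\varepsilon/2)$-satisfy it. By Lemma 1 and (1), $y$ satisfies it with tolerance $\varepsilon/2+2\eta\le\varepsilon$. Since $M\le64d/\varepsilon$, we have proved our main result.

**Theorem 1.** *For every $d\ge1$ there are a constant $C$ and a deterministic algorithm with the following property. The input is an admissible network on $n$ points of $\mathbb R^d$, with a tolerance $\varepsilon$, tests and, if there are metric constraints, a bound $L$, as in Section 2.2. The algorithm returns a rational placement $y$ and an integer $W$ such that*
$$\text{total weight of the constraints not $\varepsilon$-satisfied by }y\ \le\ W\ \le\ \mathrm{OPT}.$$
*It runs in time*
$$O^*\big((C\varepsilon^{-d}\log(1/\varepsilon))^n\big),$$
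*and in time $O^*((C/\varepsilon)^{dn})$ if every constraint concerns one pair.*

### 3.7 Application to existing languages

Give all constraints weight one. Then $W=0$ provides an $\varepsilon$-solution, and $W>0$ proves $\mathrm{OPT}>0$. It remains to supply the tests and, where needed, the bound $L$.

**SCSPs.** Take the angles to be rational multiples of $\pi$. A test approximates the angular distance from a nonzero vector to the sectors within $\varepsilon/16$ and compares it with $3\varepsilon/8$. Membership of the zero vector is looked up.

Say that a solution has *margin* $\varepsilon$ if each constraint stays satisfied when its difference is rotated by at most $\varepsilon$. Choose a rational multiple $\theta$ of $\pi$ in $[\varepsilon/2,\varepsilon]$. Replace each $R$ by the set of vectors that stay in $R$ under all rotations by at most $\theta$. If a solution with margin $\varepsilon$ exists, this new SCSP is consistent. Each of its $(\varepsilon/2)$-solutions solves the original exactly.

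**Relative orientation.** The relations of the $\mathcal{LR}$ calculus [20] and of the double-cross calculus [10] depend only on the directions of the sides of a possibly degenerate triangle. They are fixed semialgebraic sets. Satisfaction with a tolerance is therefore a fixed first-order condition on the vectors and on the cosine of the tolerance. Eliminating its quantifiers once gives a polynomial-time test, for which we use an angle in $[\varepsilon/4,\varepsilon/2]$ with rational cosine.

In $\mathcal{OPRA}_m$ [17], constraints are binary and each point also has a heading. Divide the circle into $O(1/\varepsilon)$ equal arcs of length at most $\varepsilon$, and try every assignment of arcs to variables. The requirement that a difference be compatible with some headings in the two given arcs is an SCSP constraint. So $O(1/\varepsilon)^n$ SCSPs have to be solved.

**TCSPs.** Here $d=1$, and each $R$ is a finite union of intervals with rational or infinite endpoints. The tests are rational comparisons. A consistent instance has a solution of polynomial bit length, obtained by fixing one interval per constraint and solving the linear system. Thus a polynomial $L$ suffices.

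**Distortion.** A rational metric $\rho$ on $V$ embeds into $\mathbb R^d$ with distortion at most $\Delta$ exactly when the constraints
$$\rho(a,b)\le\|x_b-x_a\|\le\Delta\rho(a,b)$$
are consistent. Equally spaced points on a line show that $\Delta_0=n\max\rho/\min\rho$ suffices, the extrema being over distinct pairs. For $\Delta\le\Delta_0$, a polynomial $L$ suffices, and the tests compare squared norms.

An $\varepsilon$-solution has distortion at most $(1+\varepsilon)^2\Delta$. Bisection on $[1,\Delta_0]$ finds an $\varepsilon$-solution for some $\Delta$ at most $\varepsilon$ above the optimum. The resulting ratio is at most $(1+\varepsilon)^3$, and we rescale $\varepsilon$.

**Corollary.** *For a suitable constant $C$, depending only on the dimension:*

1. *In time $O^*((C/\varepsilon)^{2n})$, an SCSP whose angles are rational multiples of $\pi$ can be proved inconsistent or given an $\varepsilon$-solution. If it has a solution with margin $\varepsilon$, an exact solution can be found in that time.*
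2. *The same alternative, inconsistency or an $\varepsilon$-solution, is obtained for $\mathcal{LR}$ and double-cross networks in time $O^*((C\varepsilon^{-2}\log(1/\varepsilon))^n)$, and for rational TCSPs in time $O^*((C/\varepsilon)^n)$. For $\mathcal{OPRA}_m$, with the tolerance also applied to headings, the time is $O^*((C/\varepsilon)^{3n})$.*
3. *Every rational $n$-point metric can be embedded into $\mathbb R^d$, with distortion at most $1+\varepsilon$ times the minimum, in time $O^*((C/\varepsilon)^{dn})$.*

For comparison with the last item, approximation within a certain positive power of $n$ is NP-hard for every fixed $d\ge2$ [16]. An exact single-exponential algorithm is known for embedding unweighted graph metrics into the line [8].

### 3.8 The limits of the result

We give three reductions from a binary CSP with $q\ge2$ variables, domain $\{1,\dots,D\}$ and relations $R_{ik}$ for $i\ne k$. Each sends satisfiable instances to consistent networks, and unsatisfiable instances to networks with no $\varepsilon$-solution. We call the task of separating these two cases the *gap problem*.

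The grouping argument below follows Traxler [21] and Lokshtanov, Marx and Saurabh [15]. The second reduction carries the known lower bound for four-variable temporal constraints [4] over to our setting.

**Small tolerances.** Use $2q+2$ planar points $A,B,P_i,Q_i$, and let $R_{ii}$ be equality. Impose the following SCSP constraints, where $a,b$ range over $\{1,\dots,D\}$.

| Difference | Is a positive multiple of |
|---|---|
| $B-A$ | $(1,0)$ |
| $A-P_i$ and $Q_i-B$ | $(0,1)$ |
| $B-P_i$ | some $(1,a)$ |
| $Q_i-A$ | some $(1,Db)$ |
| $Q_k-P_i$ | some $(1,a+Db)$ with $(a,b)\in R_{ik}$ |

These rays have integer slopes and can be tested as in Section 3.7. A satisfying assignment $(a_i)$ gives the solution $A=(0,0)$, $B=(1,0)$, $P_i=(0,-a_i)$, $Q_i=(1,Da_i)$.

Conversely, put $K=2D^2$ and $\varepsilon=c/K^2$, for a small absolute constant $c>0$. A vector within angle $\varepsilon$ of $(1,m)$, with $|m|\le K$, has positive first coordinate and slope $m+O(c)$. Normalise an $\varepsilon$-solution so that $A=(0,0)$ and $B=(1,O(\varepsilon))$.

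Write $P_i=(\xi,-\alpha)$. Then $\alpha>0$ and $|\xi|\le2\varepsilon\alpha$, and for some $a_i$,
$$\alpha+O(\varepsilon)=(1-\xi)(a_i+O(c)).$$
This first gives $\alpha=O(K)$, and then $P_i=(O(c/K),-a_i+O(c))$. In the same way, $Q_k=(1+O(c/K),Db_k+O(c))$ for some $b_k$.

The slope of $Q_k-P_i$ is therefore $a_i+Db_k+O(c)$. The integers $a+Db$ are all distinct, so for small $c$ we get $(a_i,b_k)\in R_{ik}$. In particular $a_i=b_i$, and $(a_i)$ satisfies the CSP.

**Two disjoint pairs.** Use $q+D$ points $P_i$ and $A_a$, at first on a line. Require

- $A_a<A_{a+1}$ for each $a<D$, and $A_1\le P_i\le A_D$;
- $P_i\le A_a$ or $P_i\ge A_{a+1}$, for each $a<D$;
- $P_i\ne A_a$ or $P_k\ne A_b$, whenever $i\ne k$ and $(a,b)\notin R_{ik}$.

The first two groups force each $P_i$ to equal some $A_a$, so this system encodes the CSP. Read it in $\mathbb R^d$ by requiring every difference mentioned to be a multiple of the first unit vector $e_1$, with the stated condition on signs. For $\varepsilon<\pi/2$, the first coordinates of an $\varepsilon$-solution solve the system exactly. Each constraint is directional and concerns at most two pairs.

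**Metric stars.** Suppose a constraint could concern two differences with a common variable, each with relative tolerance $1/2$. Use $q+1$ points and require
$$(P_i-A,\ P_k-A)\in\{(4^ae_1,\,4^be_1):(a,b)\in R_{ik}\}.$$
The bound $L=2D$ suffices. A vector is related by $\approx_{1/2}$ to at most one $4^ae_1$, so a $1/2$-solution determines a satisfying assignment.

**Grouping.** ETH implies that, for some $\gamma>0$, 3-colourability of $N$-vertex graphs cannot be decided in time $O^*(2^{\gamma N})$ [11]. Grouping the vertices in blocks of $m$ gives a binary CSP with $q=\lceil N/m\rceil$ and $D=3^m$.

By the first reduction, a gap algorithm with time $O^*((C\varepsilon^{-\delta})^n)$ decides 3-colourability in time $O^*(C_1^{N/m}3^{8\delta N})$ for each fixed $m$, with $C_1$ independent of $m$. If $3^{8\delta}<2^{\gamma/2}$, a large $m$ contradicts ETH.

For the other two reductions, take $m=\lfloor\frac12\log_3N\rfloor$. The networks then have polynomial size, polynomial $L$, and $n=O(N/\log N)$ variables. Time $2^{o(n\log n)}$ is then $2^{o(N)}$. We conclude:

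**Theorem 2.** *Assume ETH.*

1. *There is $\delta>0$ such that, for no constant $C$, can the gap problem for SCSPs (with rays given by integer vectors) be solved in time $O^*((C\varepsilon^{-\delta})^n)$.*
2. *For every fixed $d\ge1$, the gap problem with $\varepsilon=1/2$ cannot be solved in time $O^*(2^{o(n\log n)})$ once admissible networks are extended by directional constraints on two disjoint pairs, or by metric constraints on two pairs sharing a variable.*

## 4 Summary

For every fixed tolerance, SCSPs can be solved up to that tolerance in single-exponential time. The same holds in any fixed dimension for weighted directional stars and triangles with polynomial-time tests, and for binary metric constraints with such tests and a given range of distances. The algorithm combines short descriptions of partial placements and solves no linear program. Under ETH, the polynomial dependence of the base on $1/\varepsilon$ is necessary, and neither restriction on the form of constraints can be dropped.

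The result does not decide exact consistency, since an inconsistent network may have $\varepsilon$-solutions for every $\varepsilon>0$. Two disjoint open sectors with a common boundary, imposed on the same pair, are an example. The algorithm also uses exponential space, its constants are large, and we have not determined the best power of $1/\varepsilon$.
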